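\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\Be}{Beta}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Binomial and beta probabilities near the centre:\\ sharp bounds for every real shift and the exact range of monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For \(X_{n,\mu}\sim\Bin(n,\mu/n)\) and every real \(l\) we find the infimum and supremum of \(\prob(X_{n,\mu}\ge\mu+l)\) over all \(n\) and \(1\le\mu\le\min(n,n-l)\), extending bounds of Greenberg and Mohri and of Wiklund. The proof rests on two classification theorems for the probability that a \(\Be(\mu+a,\nu+b)\) variable is at most \(p=\mu/(\mu+\nu)\). This probability increases in \(\mu\) for every \(\nu\) exactly when \(a\ge1/3\) and \(2a+b\ge1\), and decreases in \(\mu\) for every \(\nu\) exactly when \(a\le0\) and \(2a+b\le1\). With \(p\) fixed, it is monotone in \(\mu+\nu\) on the whole range where the beta parameters are positive if and only if \((1-p)a-pb\) does not lie strictly between \(0\) and \((1-2p)/3\). This disproves a conjecture of Wiklund and proves all of its true cases.
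\end{abstract}

\section{Introduction}

Let \(X_{n,\mu}\sim\Bin(n,\mu/n)\). Greenberg and Mohri~\cite{GM} showed that such a variable reaches its expectation with probability at least \(1/4\) once \(\mu\ge1\). Other proofs and refinements are due to Doerr~\cite{Doerr}, Pelekis and Ramon~\cite{PR} and Pinelis~\cite{PinBin}. The related problem of the extremal integer \(\mu\) for a given \(n\) was settled by Janson~\cite{Janson} and by Barabesi, Pratelli and Rigo~\cite{BPR}. Such bounds are needed when a threshold is too close to the mean for concentration inequalities to help; see \cite{GM,Doerr} for applications.

Wiklund~\cite{W} allowed a constant shift. His main theorem states that for integers \(l\ge1\) and \(1\le\mu\le n-l\),
\begin{equation}\label{eq:wiklund}
\frac12\ge\prob(X_{n,\mu}\ge\mu+l)\ge\Big(\frac{\mu}{\mu+l}\Big)^{\mu+l}\ge\frac1{(1+l)^{1+l}}.
\end{equation}
The proof compares the parameters \((n,\mu)\) with \((n+1,\mu+1)\) and with \((n+1,\mu)\). Both comparisons come from an inequality of Hoeffding~\cite{Hoeffding} and go back to Anderson and Samuels~\cite{AS} and Jogdeo and Samuels~\cite{JS}. For an integer threshold \(\mu+l\) they require \(l\ge1\) or \(l\le0\), so they miss the first integer above a non-integer mean. In that gap, monotonicity in \(n\) was obtained in \cite{AS} for \(n\) beyond a bound depending on \(\mu\) and \(l\).

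The constants in \eqref{eq:wiklund} are sharp, and what we improve is the range of shifts. We find the exact set of real \(l\) for which each comparison holds. The first extends from \(l\ge1\) to \(l\ge1/3\). The second, in its reversed form, extends from \(l\le0\) to \(l\le2/3\). We then determine the best constant bounds for every real shift. Unlike in \eqref{eq:wiklund}, the worst case need not have the fewest possible trials: it may also be a Poisson or a normal limit.

These results follow from statements about beta distributions. The first determines when the probability that a \(\Be(\mu+a,\nu+b)\) variable is at most \(\mu/(\mu+\nu)\) is monotone in each of the real parameters \(\mu\) and \(\nu\). Arab, Oliveira and Wiklund~\cite{AOW} treated the mean and the mode, that is \((a,b)=(0,0)\) and \((1,1)\). Leobacher and Steinicke~\cite[Lemma~18]{LS} recently proved monotonicity in integer \(\nu\) for \(a\le0=b\).

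The second statement lets both parameters grow while \(\mu/(\mu+\nu)\) stays fixed. Wiklund~\cite[Theorem~3]{W} gave sufficient conditions for the probability to tend monotonically to \(1/2\), and conjectured that no conditions are needed. We show that the conjecture fails on an explicit set of parameters, where there is exactly one turning point, and holds everywhere else. This is the beta counterpart of a theorem of Pinelis~\cite{PinGamma}, in which the thresholds \(0\) and \(1/3\) appear for the gamma family.

\section{Main Results}

We write \(X_{n,\mu}\sim\Bin(n,\mu/n)\), \(Z_\lambda\sim\Po(\lambda)\) and \(W_{\alpha,\beta}\sim\Be(\alpha,\beta)\). The event \(X_{n,\mu}\ge\mu+l\) is the event \(X_{n,\mu}\ge k\) with \(k=\lceil\mu+l\rceil\), and for fixed \(n\) and \(k\) its probability is non-decreasing in \(\mu\). We therefore start with the points where \(\mu+l\) is an integer.

\begin{theorem}\label{thm:steps}
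Let \(1\le k\le n\) be integers, let \(\mu\in(0,n)\), and put \(l=k-\mu\).
\begin{enumerate}[a)]
\item The difference \(\prob(X_{n+1,\mu+1}\ge k+1)-\prob(X_{n,\mu}\ge k)\) is positive if \(l\ge1/3\) and negative if \(l\le0\).
\item The difference \(\prob(X_{n+1,\mu}\ge k)-\prob(X_{n,\mu}\ge k)\) is positive if \(l\ge1\) and negative if \(l\le2/3\).
\item For each \(l\in(0,1/3)\) the difference in a) takes both signs as \(k\) and \(n\) vary. The same is true of the difference in b) for each \(l\in(2/3,1)\).
\end{enumerate}
\end{theorem}

The cases \(l\ge1\) and \(l\le0\) are the classical ones. Comparing \(n\) with \(k\) and with infinity in b) gives
\begin{align}
\Big(\frac{\mu}{\mu+l}\Big)^{\mu+l}\le\prob(X_{n,\mu}\ge\mu+l)&<\prob(Z_\mu\ge\mu+l)&&\text{if }l\ge1,\label{eq:large}\\
\Big(\frac{\mu}{\mu+l}\Big)^{\mu+l}\ge\prob(X_{n,\mu}\ge\mu+l)&>\prob(Z_\mu\ge\mu+l)&&\text{if }0<l\le2/3.\label{eq:small}
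\end{align}
These are the best bounds depending only on \(\mu\) and \(l\). For small shifts the lower bound of \eqref{eq:wiklund} thus turns into an upper bound. For \(2/3<l<1\) we do not identify the extremal \(n\) for each \(\mu\), but we can still find the best constants for all shifts.

\begin{theorem}\label{thm:constants}
Fix \(l\in\R\). Let \(n\) range over the positive integers and \(\mu\) over the real numbers with \(1\le\mu\le\min(n,n-l)\).
\begin{enumerate}[a)]
\item If \(l\le0\), then \(\sup_{n,\mu}\prob(X_{n,\mu}\ge\mu+l)=1\) and
\[
\inf_{n,\mu}\prob(X_{n,\mu}\ge\mu+l)=\min\Big\{\frac{(1-l)^2}{4},\ 1-(2-l)e^{l-1},\ \frac12\Big\}.
\]
\item If \(l>0\), then \(\sup_{n,\mu}\prob(X_{n,\mu}\ge\mu+l)=\max\{e^{-l},1/2\}\) and, with \(j=\lceil l\rceil+1\),
\[
\inf_{n,\mu}\prob(X_{n,\mu}\ge\mu+l)=\min\Big\{\frac1{j^j},\ \Big(\frac{j-l}{j+1}\Big)^{j+1}\Big\}.
\]
\end{enumerate}
\end{theorem}

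For \(l=0,1,\dotsc\) the infimum is the constant \((2+l)^{-(2+l)}\) of \cite[Corollary~1]{W}, and the classical comparisons suffice to find it for every \(l\ge0\). Negative shifts behave differently. As \(l\) decreases from \(0\), the three terms in a) take over in turn, with changes at \(l\approx-0.09\) and \(l\approx-0.68\). For example, the best constant for \(l=-1/2\) is \(1-\frac52e^{-3/2}\approx0.442\). The supremum in b) equals \(1/2\) exactly when \(l\ge\log2\), in agreement with Hamza's bound~\cite{Hamza} on the distance between mean and median.

The same argument applies to the Poisson distribution.

\begin{corollary}\label{cor:poisson}
For real \(l>-1\) and \(j=\lceil l\rceil+1\),
\[
\inf_{\lambda\ge1}\prob(Z_\lambda\ge\lambda+l)=\min\big\{\prob(Z_1\ge j),\ \prob(Z_{j-l}\ge j+1),\ 1/2\big\}.
\]
\end{corollary}

We now pass to real parameters. For \(a,b\in\R\) define
\[
G_{a,b}(\mu,\nu)=\prob\Big(W_{\mu+a,\nu+b}\le\frac{\mu}{\mu+\nu}\Big),\qquad \mu>\max(0,-a),\quad\nu>\max(0,-b).
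\]
In the setting of Theorem~\ref{thm:steps}, the usual identity for uniform order statistics reads
\begin{equation}\label{eq:link}
\prob(X_{n,\mu}\ge k)=\prob(W_{k,n-k+1}\le\mu/n)=G_{l,1-l}(\mu,n-\mu).
\end{equation}

\begin{theorem}\label{thm:coord}
Let \(a,b\in\R\). On its whole domain, \(G_{a,b}\) is
\begin{enumerate}[a)]
\item non-decreasing in \(\mu\) if and only if \(a\ge1/3\) and \(2a+b\ge1\),
\item non-increasing in \(\mu\) if and only if \(a\le0\) and \(2a+b\le1\),
\item non-increasing in \(\nu\) if and only if \(b\ge1/3\) and \(a+2b\ge1\),
\item non-decreasing in \(\nu\) if and only if \(b\le0\) and \(a+2b\le1\).
\end{enumerate}
Whenever one of these conditions holds, the corresponding monotonicity is strict.
\end{theorem}

The most delicate case is \(a=b=1/3\), where the distribution function is evaluated at Kerman's approximation~\cite{Kerman} of the median. Since \(G_{1/3,1/3}(\nu,\nu)=1/2\), this case contains the recent result of Lyon~\cite[Theorem~5]{Lyon} that \((\alpha-1/3)/(\alpha+\beta-2/3)\) lies below the median of \(W_{\alpha,\beta}\) when \(1/3<\alpha<\beta\).

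The last theorem settles the conjecture in \cite{W}.

\begin{theorem}\label{thm:ray}
Let \(p\in(0,1)\), \(q=1-p\) and \(a,b\in\R\). Put \(\delta=qa-pb\) and \(\delta_0=(q-p)/3\), and for real \(n>n_0=\max(-a/p,-b/q)\) let
\[
F(n)=\prob(W_{pn+a,qn+b}\le p).
\]
Then \(F(n)\to1/2\) as \(n\to\infty\). If \(\delta=\delta_0=0\), then \(F\) is constant. Otherwise:
\begin{enumerate}[a)]
\item if \(\delta\ge\max(0,\delta_0)\), then \(F\) is strictly increasing;
\item if \(\delta\le\min(0,\delta_0)\), then \(F\) is strictly decreasing;
\item if \(0<\delta<\delta_0\), then \(F\) increases strictly from \(0\) to a maximum above \(1/2\), and then decreases strictly;
\item if \(\delta_0<\delta<0\), then \(F\) decreases strictly from \(1\) to a minimum below \(1/2\), and then increases strictly.
\end{enumerate}
\end{theorem}

In this notation the hypotheses of \cite[Theorem~3]{W} force \(\delta\ge3\delta_0\ge0\) or \(\delta\le3\delta_0\le0\). The critical value \(\delta=\delta_0\) is known to be where the leading term in the expansion of \(F(n)-1/2\) vanishes; see for instance \cite[Section~5]{Elezovic}. A counterexample to the conjecture that can be checked by hand is \(p=1/6\), \(a=2/5\), \(b=1\), for which
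\[
F(0)=6^{-2/5}<\frac12<1-\Big(\frac56\Big)^4=F(18/5).
\]

For the binomial interpolation \eqref{eq:link} we have \(\delta=l-p\). It therefore increases with \(n\) for every \(p\) when \(l\ge1\), as numerical experiments in \cite{W} suggested. This also gives bounds in terms of the success probability.

\begin{corollary}\label{cor:p}
In the setting of Theorem~\ref{thm:steps} let \(p=\mu/n\). If \(l\ge\max\{p,(1+p)/3\}\), then
\[
p^{\,l/(1-p)}\le\prob(X_{n,\mu}\ge\mu+l)\le1/2.
\]
Both inequalities are reversed if \(0<l\le\min\{p,(1+p)/3\}\).
\end{corollary}

\section{Proofs}

We first deduce the discrete results from Theorems~\ref{thm:coord} and~\ref{thm:ray}, and then prove those two theorems independently.

Let \(Y_\alpha\) be gamma distributed with shape \(\alpha\) and scale \(1\), and put \(g_a(\mu)=\prob(Y_{\mu+a}\le\mu)\). If \(\mu+a\) is a positive integer, then \(g_a(\mu)=\prob(Z_\mu\ge\mu+a)\). Since \(1-W_{\alpha,\beta}\) has the law of \(W_{\beta,\alpha}\),
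\begin{equation}\label{eq:sym}
G_{a,b}(\mu,\nu)=1-G_{b,a}(\nu,\mu).
\end{equation}
As \(\beta\to\infty\), the variable \(\beta W_{\alpha,\beta}\) tends in law to \(Y_\alpha\). Together with the central limit theorem this gives
\begin{equation}\label{eq:limits}
\lim_{\nu\to\infty}G_{a,b}(\mu,\nu)=g_a(\mu),\qquad
\lim_{\mu\to\infty}G_{a,b}(\mu,\nu)=1-g_b(\nu),\qquad
\lim_{\mu\to\infty}g_a(\mu)=\frac12.
\end{equation}
Choi~\cite{Choi} proved that the median of \(Y_k\) is \(k-1/3+o(1)\) as the integer \(k\) tends to infinity. For \(a<1/3\) the numbers \(g_a(k-a)\) therefore eventually exceed their limit \(1/2\). Consequently,
\begin{equation}\label{eq:choi}
\text{if }a<1/3,\text{ then }g_a(k+1-a)<g_a(k-a)\text{ for some integer }k\ge1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
By \eqref{eq:link}, the two differences are increments of \(G_{l,1-l}\) in its first and second argument. Here \(2a+b=1+l\) and \(a+2b=2-l\), so a) and b) follow from Theorem~\ref{thm:coord}.

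Let \(0<l<1/3\). The difference in a) is positive for \(n=k\), because \((1-l/k)^k\) increases with \(k\). For fixed \(k\) and \(n\to\infty\) it tends to \(g_l(k+1-l)-g_l(k-l)\), which is negative for some \(k\) by \eqref{eq:choi}. Finally, by \eqref{eq:sym}, the difference in b) at \((n,\mu,k)\) is minus the difference in a) at \((n,n-\mu,n-k+1)\), where the shift is \(1-l\).
\end{proof}

Theorem~\ref{thm:constants} needs two lemmas, one for each range of shifts in Theorem~\ref{thm:steps}\,c).

\begin{lemma}\label{lem:gamma}
If \(a\in\R\) and \(\mu\ge\mu_0>\max(0,-a)\), then \(g_a(\mu)\ge\min\{g_a(\mu_0),1/2\}\).
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:ray} with \(b=0\) and \(p<1/2\). Case d) cannot occur, so \(F(\mu/p)\ge\min\{F(\mu_0/p),1/2\}\). Since \(F(\mu/p)=G_{a,0}(\mu,q\mu/p)\), the claim follows from \eqref{eq:limits} as \(p\to0\).
\end{proof}

\begin{lemma}\label{lem:two}
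For \(0<\theta<2\) and integer \(n\ge2\),
\[
\prob(X_{n,\theta}\ge2)\ge\min\{\theta^2/4,\ 1-(1+\theta)e^{-\theta}\}.
\]
\end{lemma}

\begin{proof}
With \(x=\theta/n\in(0,\theta/2]\), the logarithm of \(\prob(X_{n,\theta}\le1)\) is
\[
L(x)=(\theta/x-1)\log(1-x)+\log(1+\theta-x).
\]
For \(M(x)=x^2L'(x)/\theta\) we compute
\[
M(x)=-\log(1-x)-\frac{x}{1-x}+\frac{x^2}{(1-x)(1+\theta-x)},\qquad
M'(x)=\frac{x\,\big(1-\theta^2+x(\theta-x)\big)}{(1-x)^2(1+\theta-x)^2}.
\]
As \(x(\theta-x)\) increases on \((0,\theta/2]\), the only possible sign change of \(M'\) there is from negative to positive. Since \(M(0)=0\), the same holds for \(M\), and so for \(L'\). Hence \(L\le\max\{L(\theta/2),L(0+)\}\), which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}]
Write \(k=\lceil\mu+l\rceil\le n\) and \(P=\prob(X_{n,\mu}\ge k)\), and note that \(k-l-1<\mu\le k-l\). For every \(l\), taking \(\mu=n/2\to\infty\) gives \(P\to1/2\).

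a) The supremum is attained at \(\mu=n\). For the lower bound, if \(k\le1\), then \(P\ge1-e^{-\mu}>1/2\). Suppose \(k\ge2\), and put \(a=l+1\) and \(\theta=1-l\). Then \(\theta\le k-a<\mu\le n\), so \(P\ge\prob(X_{n,k-a}\ge k)\). If \(a\le2/3\), then Theorem~\ref{thm:steps}\,b) and Lemma~\ref{lem:gamma} give
\[
P\ge g_a(k-a)\ge\min\{g_a(\theta),1/2\},\qquad\text{where } g_a(\theta)=1-(1+\theta)e^{-\theta}.
\]
If \(a>2/3\), then \(k-2\) applications of Theorem~\ref{thm:steps}\,a) give \(P\ge\prob(X_{n-k+2,\theta}\ge2)\), and Lemma~\ref{lem:two} applies.

For sharpness, fix \(n>\theta\) and let \(\mu\downarrow\theta\), so that \(P\to\prob(X_{n,\theta}\ge2)\). Letting \(n\to\infty\) gives the second term of the minimum. Taking \(n=2\) gives the first term if \(\theta<2\), and for \(\theta\ge2\) that term plays no role.

b) Here \(k\ge j\ge2\). If \(k=j\), then \(P\ge\prob(X_{n,1}\ge j)\ge j^{-j}\) by \eqref{eq:large}, with equality for \(n=j\) and \(\mu=1\). If \(k>j\), then \eqref{eq:large} gives
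\[
P\ge\prob(X_{n,k-l-1}\ge k)\ge\Big(1-\frac{l+1}{k}\Big)^k\ge\Big(\frac{j-l}{j+1}\Big)^{j+1},
\]
and the last value is approached for \(n=j+1\) and \(\mu\downarrow j-l\).

For the supremum, \(P\le\prob(X_{n,k-l}\ge k)=G_{l,1-l}(k-l,\nu)\) with \(\nu=n-k+l\ge l\). If \(l\le2/3\), this is at most \((1-l/k)^k<e^{-l}\) by \eqref{eq:small}. If \(l>2/3\), then Theorem~\ref{thm:coord}\,a), \eqref{eq:limits} and Lemma~\ref{lem:gamma} bound it by
\[
1-g_{1-l}(\nu)\le\max\{1-g_{1-l}(l),1/2\}=\max\{e^{-l},1/2\}.
\]
Taking \(\mu=n-l\to\infty\) gives \(P\to e^{-l}\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poisson}]
Let \(k=\lceil\lambda+l\rceil\ge j\). If \(k=j\), the probability is at least \(\prob(Z_1\ge j)\). If \(k>j\), it is at least \(g_{l+1}(k-l-1)\ge\min\{g_{l+1}(j-l),1/2\}\), by Lemma~\ref{lem:gamma}. The three values arise from \(\lambda=1\), \(\lambda\downarrow j-l\) and \(\lambda\to\infty\).
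\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:p}]
Apply Theorem~\ref{thm:ray} with \(a=l\) and \(b=1-l\). The condition \(k\le n\) says that \(n\ge l/q\), and \(F(l/q)=\prob(W_{l/q,1}\le p)=p^{l/q}\).
\end{proof}

Next we prove Theorem~\ref{thm:coord}. Fix \(\alpha,\beta>0\) and put \(s=\alpha+\beta\). Let \(m=\expect(\log W_{\alpha,\beta})=\psi(\alpha)-\psi(s)\), where \(\psi\) is the digamma function, and define
\[
V(x)=\frac1{x^\alpha(1-x)^\beta}\int_0^x(m-\log y)\,y^{\alpha-1}(1-y)^{\beta-1}\,dy,\qquad0<x<1.
\]
Differentiation under the integral sign gives
\[
\frac{\partial}{\partial\alpha}\prob(W_{\alpha,\beta}\le x)=-\frac{x^\alpha(1-x)^\beta}{B(\alpha,\beta)}\,V(x).
\]
Thus \(x(1-x)V(x)\) is the derivative in \(\alpha\) of a beta quantile, whose dependence on \(\alpha\) was studied by Askitis~\cite{Askitis}. If \(\alpha=\mu+a\), \(\beta=\nu+b\) and \(p=\mu/(\mu+\nu)\), then \(\partial p/\partial\mu=p(1-p)/\mu\), and so
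\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial\mu}G_{a,b}(\mu,\nu)=\frac{p^\alpha(1-p)^\beta}{B(\alpha,\beta)}\Big(\frac1\mu-V(p)\Big).
\end{equation}
To compare \(V(p)\) with \(1/\mu\), we rewrite \(V\) as the integral of a positive function. We use the operator \(\D u=x(1-x)u'+(\alpha-sx)u\), which satisfies
\begin{equation}\label{eq:D}
\big(x^\alpha(1-x)^\beta u\big)'=x^{\alpha-1}(1-x)^{\beta-1}\,\D u .
\end{equation}
In particular \(\D V=m-\log x\).

\begin{lemma}\label{lem:rep}
Let \(w(t)=t^{-\alpha}(1+t)^{-\beta}\int_0^t\tau^{\alpha-1}(1+\tau)^{\beta-1}\,d\tau\). For \(0<x<1\),
\begin{equation}\label{eq:rep}
V(x)=\int_0^\infty\frac{w(t)}{t+x}\,dt=\int_0^1\!\!\int_0^1\frac{y^{\alpha-1}(1-z+zy)^{\beta-1}}{x+(1-x)z}\,dy\,dz.
\end{equation}
The function \(V\) is positive and strictly decreasing, and \(V(x)=O(\log(1/x))\) as \(x\to0\). If \(\beta\le1\), then \(V>1/\alpha\).
\end{lemma}

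\begin{proof}
Substituting \(\tau=ty\) gives \(w(t)=(1+t)^{-\beta}\int_0^1y^{\alpha-1}(1+ty)^{\beta-1}\,dy\). The further substitution \(t=z/(1-z)\) shows that the two integrals in \eqref{eq:rep} agree. Call their value \(V_*(x)\). We have \(0<w(t)\le(1+t)^{-\min(\beta,1)}/\alpha\), so \(V_*\) is finite and smooth for all \(x>0\), and \(V_*(x)=O(\log(1/x))\) as \(x\to0\).

By direct differentiation, \(t(1+t)w'+(\alpha+st)w=1\) and
\[
\D\frac1{t+x}=1-s+\frac{\alpha+st}{t+x}-\frac{\partial}{\partial t}\frac{t(1+t)}{t+x}.
\]
Integration by parts therefore yields, for \(R>0\),
\[
\D\int_0^R\frac{w(t)}{t+x}\,dt=(1-s)\int_0^Rw(t)\,dt-\frac{R(1+R)w(R)}{R+x}+\log(R+x)-\log x .
\]
Subtract the same identity at \(x=1\) and let \(R\to\infty\). Since \(w(R)\to0\), we obtain \(\D V_*=C-\log x\) for some constant \(C\). The function \(x^\alpha(1-x)^\beta V_*(x)\) vanishes at \(0\) and \(1\). Integrating \eqref{eq:D} over \((0,1)\) thus gives \(C=m\), and integrating over \((0,x)\) gives \(V_*=V\). The remaining claims can be read off from \eqref{eq:rep}; for \(\beta\le1\) the last integrand exceeds \(y^{\alpha-1}\).
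\end{proof}

The regions in Theorem~\ref{thm:coord}\,a) and b) have corners at \((a,b)=(1/3,1/3)\) and \((0,1)\). The following lemma treats these two points. Its proof shows where the constant \(1/3\) comes from: a certain random ratio has third moment exactly one.

\begin{lemma}\label{lem:corners}
\begin{enumerate}[a)]
\item If \(\alpha,\beta>1/3\) and \(x_0=(\alpha-1/3)/(s-2/3)\), then \(V(x_0)<1/(\alpha-1/3)\).
\item If \(\beta>1\) and \(x_1=\alpha/(s-1)\), then \(V(x_1)>1/\alpha\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \((a,b)\) be \((1/3,1/3)\) in a) and \((0,1)\) in b). Put \(\mu=\alpha-a>0\), \(\nu=\beta-b>0\), \(n=\mu+\nu\) and \(p=\mu/n\). We must show that \(\mu V(p)<1\) in a) and \(\mu V(p)>1\) in b). For \(t>0\) let
\[
H(t)=t^\mu(1+t)^\nu,\qquad A(t)=\frac{t^a(1+t)^b}{t+p}.
\]
Then \(H\) increases from \(0\) to \(\infty\), with \(H'/H=n(t+p)/(t(1+t))\). Hence
\[
\tau^{\alpha-1}(1+\tau)^{\beta-1}=\frac{A(\tau)H'(\tau)}{n},\qquad t^\alpha(1+t)^\beta=(t+p)A(t)H(t).
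\]
Let \((S,T)\) have the probability density
\[
\frac{p}{(t+p)^2}\,\frac{H'(\tau)}{H(t)},\qquad0<\tau<t.
\]
The first formula in \eqref{eq:rep} now reads
\[
\mu V(p)=\expect\Big(\frac{A(S)}{A(T)}\Big).
\]
In b) the function \(A(t)=(1+t)/(t+p)\) is strictly decreasing and \(S<T\), so the expectation exceeds \(1\).

In a) we have
\[
A(t)^3=\frac{t(1+t)}{(t+p)^3}=\frac{nH(t)}{(t+p)^2H'(t)}.
\]
Changing the order of integration gives
\[
\expect\Big(\frac{A(S)^3}{A(T)^3}\Big)=\int_0^\infty\frac{p\,H(\tau)}{(\tau+p)^2}\int_\tau^\infty\frac{H'(t)}{H(t)^2}\,dt\,d\tau=\int_0^\infty\frac{p}{(\tau+p)^2}\,d\tau=1.
\]
As \(A\) is continuous and not constant, the ratio \(A(S)/A(T)\) is not almost surely constant. By Jensen's inequality its expectation is less than \(1\).
\end{proof}

To pass from the corners to the full regions we use a crossing property.

\begin{lemma}\label{lem:cross}
Suppose that \(c=2\alpha+\beta-1>0\), and let \(U(x)=(1+x)/(cx)\).
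\begin{enumerate}[a)]
\item If \(V(x)\ge U(x)\) for some \(x\in(0,1)\), then \(V>U\) on \((x,1)\).
\item If \(\beta\le1\), then \(V<U\) on \((0,1)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(h=x^\alpha(1-x)^\beta(U-V)\). By Lemma~\ref{lem:rep}, \(h\) is positive near \(0\) and \(h(1-)=0\). By \eqref{eq:D}, \(h'\) has the sign of \(K-m\), where \(K=\D U+\log x\). Explicitly,
\[
K(x)=\frac1c\Big(\frac{\alpha-1}{x}+1-\beta-sx\Big)+\log x,\qquad
K'(x)=\frac{(1-x)(sx-\alpha+1)}{cx^2}.
\]
So \(K\) decreases strictly on a possibly empty initial part of \((0,1]\) and increases strictly on the rest. It follows that \(h'\) has at most two zeros and cannot take the signs \(-,+,-\) in this order.

a) Suppose that \(h(x)\le0\le h(y)\) with \(x<y<1\). Then \(h'\) is negative somewhere in \((0,x)\), positive somewhere in \((x,y)\), and negative somewhere in \((y,1)\), which is impossible.

b) Suppose that \(h(x)\le0\) for some \(x\in(0,1)\). Then \(h'\) is negative somewhere in \((0,x)\) and positive somewhere in \((x,1)\). By the shape of \(K\), this forces \(m<K(1)=-2\beta/c\). But \(\sinh(\beta y)\le\beta\sinh y\) for \(y\ge0\) and \(0<\beta\le1\), so
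\[
-m=\int_0^\infty\frac{e^{-\alpha y}-e^{-sy}}{1-e^{-y}}\,dy=\int_0^\infty e^{-cy/2}\,\frac{\sinh(\beta y/2)}{\sinh(y/2)}\,dy\le\frac{2\beta}{c},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
By \eqref{eq:sym} it suffices to prove a) and b). Let \(\alpha=\mu+a\), \(\beta=\nu+b\) and \(p=\mu/(\mu+\nu)\), so that \(c=2\mu+\nu+(2a+b-1)\). Whenever the quantities involved are defined,
\[
U(p)=\frac{2\mu+\nu}{c\mu},\qquad U(x_0)=\frac1{\alpha-1/3},\qquad U(x_1)=\frac1\alpha.
\]

Assume \(a\ge1/3\) and \(2a+b\ge1\). Then \(\mu\le\alpha-1/3\), \(c>0\) and \(U(p)\le1/\mu\). By \eqref{eq:deriv} it suffices to show \(V(p)<1/\mu\). For \(\beta\le1\) this follows from Lemma~\ref{lem:cross}\,b). For \(\beta>1\), Lemma~\ref{lem:corners}\,a) says that \(V(x_0)<U(x_0)\). If \(p\le x_0\), then Lemma~\ref{lem:cross}\,a) gives \(V(p)<U(p)\le1/\mu\). If \(p>x_0\), then \(V(p)<V(x_0)<1/(\alpha-1/3)\le1/\mu\).

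Assume \(a\le0\) and \(2a+b\le1\). Then \(\mu\ge\alpha\), and it suffices to show \(V(p)>1/\mu\). For \(\beta\le1\) this follows from Lemma~\ref{lem:rep}. For \(\beta>1\) we have \(c>0\) and \(U(p)\ge1/\mu\), and Lemma~\ref{lem:corners}\,b) says that \(V(x_1)>U(x_1)\). If \(p\ge x_1\), then Lemma~\ref{lem:cross}\,a) gives \(V(p)>U(p)\ge1/\mu\). If \(p<x_1\), then \(V(p)>V(x_1)>1/\alpha\ge1/\mu\).

It remains to prove necessity. If \(G_{a,b}\) is non-decreasing in \(\mu\), so is its limit \(g_a\), and \eqref{eq:choi} gives \(a\ge1/3\). If \(a>0\), then the positive function \(G_{a,b}\) tends to \(0\) as \(\mu\to0\), so it is not non-increasing in \(\mu\).

For the conditions on \(2a+b\), fix \(\nu\) and let \(\mu\to\infty\) in the double integral in \eqref{eq:rep}. Taylor's formula gives, uniformly for \(y,z\in(0,1)\),
\begin{align*}
(1-z+zy)^{\beta-1}&=1-(\beta-1)z(1-y)+O\big((1-y)^2y^{-3}\big),\\
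\frac1{p+(1-p)z}&=1+\frac{\nu(1-z)}{\mu}+O(\mu^{-2}).
\end{align*}
Integrating, we find
\[
V(p)=\frac1\alpha-\frac{\beta-1}{2\alpha^2}+\frac{\nu}{2\alpha\mu}+O(\mu^{-3})=\frac1\mu-\frac{2a+b-1}{2\mu^2}+O(\mu^{-3}).
\]
If \(2a+b\ne1\), the derivative \eqref{eq:deriv} therefore has the sign of \(2a+b-1\) for large \(\mu\).
\end{proof}

Finally we prove Theorem~\ref{thm:ray}. As in \cite{W}, and in \cite{PinGamma} for the gamma family, we pair the points on either side of \(p\) at which the \(n\)-dependent factor of the density takes the same value. Let
\[
\varphi(z)=p\log\frac pz+q\log\frac q{1-z},\qquad\text{so that}\qquad\varphi'(z)=\frac{z-p}{z(1-z)}.
\]
For \(t>0\) let \(x<p<y\) be the two solutions of \(\varphi=t\), and put
\[
u=p-x,\qquad v=y-p,\qquad\sigma=\log\frac{y(1-x)}{x(1-y)}.
\]
These are real analytic functions of \(t\), with
\begin{equation}\label{eq:flow}
\frac{du}{dt}=\frac{x(1-x)}{u},\qquad\frac{dv}{dt}=\frac{y(1-y)}{v},\qquad\frac{d\sigma}{dt}=\frac1u+\frac1v.
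\end{equation}
In particular \(\sigma\) increases from \(0\) to \(\infty\). The equation \(\varphi(x)=\varphi(y)\) gives
\begin{equation}\label{eq:sigma}
\log\frac yx=q\sigma,\qquad\log\frac{1-y}{1-x}=-p\sigma.
\end{equation}
The new ingredient is the following convexity property of the pairing.

\begin{lemma}\label{lem:convex}
Let \(p<1/2\), and regard \(\Lambda=\log(u/v)\) as a function of \(\sigma\in(0,\infty)\). Then \(\Lambda(0+)=0\), and \(\Lambda'\) increases strictly from \(-\delta_0\) to \(0\).
\end{lemma}

\begin{proof}
We have \(x(1-x)=pq-(q-p)u-u^2\) and \(y(1-y)=pq+(q-p)v-v^2\). Hence \eqref{eq:flow} gives
\begin{equation}\label{eq:Lprime}
\Lambda'=\frac{x(1-x)/u^2-y(1-y)/v^2}{1/u+1/v}=pq\Big(\frac1u-\frac1v\Big)-(q-p).
\end{equation}
As \(\sigma\to\infty\) we have \(u\to p\) and \(v\to q\), so \(\Lambda\to\log(p/q)\) and \(\Lambda'\to0\). At the other end,
\[
\varphi(p+\varepsilon)=\frac{\varepsilon^2}{2pq}-\frac{\delta_0\,\varepsilon^3}{(pq)^2}+O(\varepsilon^4).
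\]
With \(r=\sqrt{2pqt}\) it follows that \(u=r-\delta_0r^2/(pq)+O(r^3)\) and \(v=r+\delta_0r^2/(pq)+O(r^3)\). Thus \(\Lambda(0+)=0\) and \(\Lambda'(0+)=2\delta_0-(q-p)=-\delta_0\).

Let \(\chi=\delta_0\sigma+\Lambda\). Differentiating \eqref{eq:Lprime} and using \eqref{eq:sigma}, respectively, we obtain
\[
\chi''\,\frac{d\sigma}{dt}=pq\Big(\frac{y(1-y)}{v^3}-\frac{x(1-x)}{u^3}\Big),\qquad
3\chi=\log\frac{y(1-y)}{v^3}-\log\frac{x(1-x)}{u^3}.
\]
So \(\chi''\) has the same sign as \(\chi\) everywhere. Since \(\chi(0+)=0\) and \(\chi(\infty)=\infty\), a negative value of \(\chi\) would produce a negative interior minimum, and \(\chi''<0\) there, which is impossible. Hence \(\chi\ge0\). The zeros of \(\chi\) are isolated by analyticity, and \(\Lambda''=\chi''>0\) away from them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ray}]
The variable \(\sqrt n\,(W_{pn+a,qn+b}-p)\) tends in law to a centred normal variable of variance \(pq\), so \(F(n)\to1/2\). Replacing \((p,a,b)\) by \((q,b,a)\) turns \((F,\delta,\delta_0)\) into \((1-F,-\delta,-\delta_0)\). We may therefore assume \(p\le1/2\), and need not consider d).

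The density of \(W_{pn+a,qn+b}\) is proportional to \(e^{-n\varphi(z)}z^{a-1}(1-z)^{b-1}\). Substituting \(t=\varphi(z)\) on each side of \(p\) gives
\[
Q(n):=\frac{1-F(n)}{F(n)}=\frac{\int_0^\infty\rho(t)\,e^{-nt}\omega(t)\,dt}{\int_0^\infty e^{-nt}\omega(t)\,dt},
\]
where, by \eqref{eq:sigma},
\[
\omega=\frac{x^a(1-x)^b}{u},\qquad\rho=\Big(\frac yx\Big)^a\Big(\frac{1-y}{1-x}\Big)^b\,\frac uv=e^{\delta\sigma+\Lambda}.
\]
Both integrals converge for all \(n>n_0\), so we may differentiate under the integral signs. If \(T\) has density proportional to \(e^{-nt}\omega(t)\), then
\[
Q=\expect\rho(T),\qquad Q'=-\Cov\big(T,\rho(T)\big),\qquad Q''=\expect\big((T-\expect T)^2(\rho(T)-Q)\big).
\]
Thus \(F\) is strictly increasing if \(\rho\) is, and strictly decreasing if \(\rho\) is. For \(p=1/2\) we have \(\Lambda=0\), and all claims follow. For \(p<1/2\), Lemma~\ref{lem:convex} shows that \(d(\log\rho)/d\sigma\) increases strictly from \(\delta-\delta_0\) to \(\delta\). This proves a) and b).

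Now let \(0<\delta<\delta_0\). Then \(\rho\) decreases strictly from \(\rho(0+)=1\) on some interval \((0,t_*]\), and increases strictly afterwards. We count sign changes, as in the theory of total positivity~\cite{Karlin}. At a critical point of \(Q\), the variable \(\rho(T)-Q\) is orthogonal to both \(1\) and \(T\). So \(\rho-Q\) changes sign at least twice. By the shape of \(\rho\) it does so exactly twice, at \(t_1<t_2\) say, with signs \(+,-,+\). Using the orthogonality again,
\[
Q''=\expect\big((T-t_1)(T-t_2)(\rho(T)-Q)\big)>0.
\]
Every critical point of \(F\) is therefore a strict local maximum, so there is at most one.

Since \(\delta>0\), we have \(n_0=-b/q\). As \(n\downarrow n_0\) the two beta parameters tend to \(\delta/q>0\) and \(0\), so \(F(n)\to0\). In the integral \(\int_0^\infty(\rho-1)e^{-nt}\omega\,dt\), the part over \((0,t_*]\) is at most \(-Ce^{-nt_*/2}\) for some \(C>0\) and all large \(n\), while the remaining part is \(O(e^{-nt_*})\). Hence \(Q(n)<1\), that is \(F(n)>1/2\), for large \(n\). As \(F(n)\to1/2\), the function \(F\) attains a maximum above \(1/2\), and this is its only critical point. This proves c).
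\end{proof}

\end{document}
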